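# The Eigenvalue Ratio Needed for the "Brain-State-in-a-Box" Model to Find a Global Energy Minimum

Claude

*Autonomous unpublished manuscript*

Golden (1986) showed that the Brain-State-in-a-Box (BSB) model descends a quadratic energy function, and that a hypercube vertex which is an eigenvector for the largest eigenvalue is a global minimum. This paper determines how far that eigenvalue must exceed the others to guarantee that the model reaches the vertex. The stimulus is a copy of the vertex, of amplitude $a$, in clipped Gaussian noise. The number $N$ of neurons tends to infinity, $(\ln N)/\sqrt N\le a\to0$, and the product of the step size and the largest eigenvalue is bounded. For one learned vertex there is a sharp threshold at the eigenvalue ratio $\ln(1/a)/\Gamma$, where $\Gamma$ is explicit. Above it, every symmetric matrix succeeds with high probability. Below it, a positive definite matrix stops at a corner almost orthogonal to the learned vertex. For pure noise the threshold is $(\ln N)/(2\Gamma)$. With three orthogonal learned vertices, the required ratio rises to order $1/a$.

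## THE BSB MODEL

The BSB model (Anderson, Silverstein, Ritz, & Jones, 1977) categorizes a stimulus $X_0\in[-1,1]^N$ by iterating

$$X_{k+1}=S(X_k+\gamma AX_k). \tag{1}$$

Here $A$ is symmetric, $\gamma>0$, and $S$ clips each coordinate to $[-1,1]$. A neuron with value $\pm1$ is *saturated*. Golden (1986) proved that the energy

$$E(X)=-\tfrac12X^TAX \tag{2}$$

decreases along (1) if $A$ is positive semidefinite or $\gamma<2/|\lambda_{\min}|$. He also proved that a vertex $C$ with $AC=\lambda_{\max}C$ minimizes $E$ over the hypercube. This was offered as a reason for using learning rules that turn the learned vertices into eigenvectors with large eigenvalues. The two results do not say that a trajectory finds a global minimum. The question considered here is how large the eigenvalues must be for that stronger conclusion to hold.

Let $C_1,\dots,C_p$ be mutually orthogonal vertices, and let $r>1$. The matrix $A$ has *ratio $r$* over these vertices if $AC_\mu=\lambda_{\max}C_\mu$ for every $\mu$, where $\lambda_{\max}>0$, and its other $N-p$ eigenvalues have magnitude at most $\lambda_{\max}/r$. Such a matrix also has every smaller ratio. The stimulus is

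$$X_0=S\big(\sigma(G+aC)\big), \tag{3}$$

where $C=C_1$ and $G$ has independent standard normal coordinates.

The following assumptions are in force throughout, as $N\to\infty$.

* The noise level $\sigma>0$ is fixed.
* The normalized step size $\ell=\gamma\lambda_{\max}$ lies in $(0,\ell_0]$ for a fixed $\ell_0$. It may tend to zero.
* Either $a=0$, or $(\ln N)/\sqrt N\le a\to0$.

Put $a_*=\max(a,N^{-1/2})$ and $L=\ln(1/a_*)$. With $g$ standard normal, define

$$f(t)=\Pr(\sigma|g|<e^{-t}),\qquad \Gamma(\ell)=\frac1\ell\int_0^\infty\ln\big(1+\ell f(t)\big)\,dt. \tag{4}$$

The function $\Gamma$ is positive and decreasing, with finite limit $\Gamma(0)=\int_0^\infty f(t)\,dt$.

For $p=1$, the guarantee will be shown to begin at $r=(1+o(1))L/\Gamma(\ell)$. For $p=3$ and $a>0$, it begins at $r$ of order $1/a$. Each statement consists of a proof for all matrices above the threshold and an example below it.

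### Earlier Analyses

Three lines of work are related to this question, but they do not answer it.

First, there are results on equilibria and their neighborhoods. Greenberg (1988) and Hui and Żak (1992) gave conditions for BSB vertices to be stable. Komlós and Paturi (1988) bounded domains of attraction in the Hopfield model. Kanter and Sompolinsky (1987) studied the projection matrix onto the learned patterns, and Xie (2026) found how many random patterns it can store without acquiring further global minima. An estimate of a domain of attraction is used below (Lemma 1). By itself it requires $r$ of order $1/a_*$, which is exponentially larger than the threshold for one vertex.

Second, without clipping, (1) is the power method. That method finds the leading eigenvector from a random start for any ratio above one (see Kuczyński & Woźniakowski, 1992). In the BSB model, saturation can end the amplification too early. Boumal (2016) analyzed a related projected iteration, but started it at the leading eigenvector.

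Third, Ben Arous, Gheissari, and Jagannath (2020) and Li, Fan, and Wei (2023) analyzed other dynamics from a random start when the interference is random. Here the interference is an arbitrary matrix of bounded norm. The idea of comparing the system with its signal-free counterpart is taken from the first of these papers. The sharp constant will come from applying Gaussian isoperimetry to each neuron of the signal-free system.

### A Threshold for One Learned Vertex

Write $\langle X,Y\rangle=X^TY/N$ and $\|X\|^2=\langle X,X\rangle$. The *overlap* of $X$ is $m(X)=\langle X,C\rangle$. Let $P$ be the orthogonal projection onto the span of the learned vertices, and put $b=\ell/r$. Then

$$\gamma A=\ell P+B,\qquad BP=0,\qquad \|BX\|\le b\|X\|.$$

Reversing the signs of some coordinates allows us to take $C=\mathbf 1$. "With high probability" means with probability tending to one, uniformly over the matrices considered. The letter $c$ denotes positive constants independent of $N$, $\ell$, and $A$.

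Two standard facts will be used.

* *Gaussian isoperimetry and concentration* (Ledoux, 2001). If $h$ is $\kappa$-Lipschitz in the Euclidean norm, then $\Pr(|h(G)-\mathbb Eh(G)|>t)\le2e^{-t^2/(2\kappa^2)}$. If $h$ is also odd, its median is zero, and $\Pr(|h(G)|\le t)\ge\Pr(\kappa|g|\le t)$.
* *The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality* (Massart, 1990). The empirical distribution function of $n$ independent, identically distributed samples is uniformly within $t$ of the true one, except with probability $2e^{-2nt^2}$. On that event, every monotone function with values in $[-1,1]$ has sample mean within $2t$ of its expectation.

In this section $p=1$, so $PX=m(X)\mathbf 1$.

**LEMMA 1.** *Suppose $r\ge8$ and $b\le1/2$. If $m(X_k)\ge4/r$, the trajectory reaches $C$ in finitely many iterations. If $m(X_k)\le-4/r$, it reaches $-C$.*

*Proof.* By symmetry, consider the first case. Put $Z_k=\mathbf 1-X_k\in[0,2]^N$, so that $BZ_k=-BX_k$. Whenever every entry of $\ell PX_k$ is at least $4b$, we have, coordinate by coordinate,

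$$0\le Z_{k+1}\le(Z_k-4b\mathbf 1+BZ_k)_+\le(1-2b)Z_k+|BZ_k|. \tag{5}$$

Averaging gives

$$1-m(X_{k+1})\le(1-2b)(1-4/r)+b\le1-4/r.$$

Hence the hypothesis persists. Taking norms in (5) gives $\|Z_{k+1}\|\le(1-b)\|Z_k\|$. Eventually all entries of $Z_k+BZ_k$ are below $4b$, and then $Z_{k+1}=0$. Q.E.D.

Call the region $|m(X)|<4/r$ the *band*. The next three lemmas show that a trajectory is unlikely to remain there. For these lemmas, fix $\varepsilon\in(0,1)$ and let

$$r=(1+\varepsilon)L/\Gamma(\ell). \tag{6}$$

Thus $r\to\infty$, $r=O(\ln N)$, and $b\to0$. Choose a constant $T>1$, and then a constant $\delta>0$, such that

$$7\delta\le f(T),\qquad \int_{T-1}^\infty f(t)\,dt+6\delta T\le\frac{\varepsilon\,\Gamma(\ell_0)}{2+2\varepsilon}. \tag{7}$$

Put $n=\lfloor T/b\rfloor$. Let $\tau$ be the least integer with $(1+\ell\delta)^{-\tau}\le\delta$. Then $\tau=O(1/\ell)$, so $b\tau\to0$.

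The *reference trajectory* omits both the signal and the learned vertex:

$$R_0=S(\sigma G),\qquad R_{k+1}=S(R_k+BR_k).$$

**LEMMA 2.** *With high probability, for every $k\le n$,*

(a) *$|m(R_k)|\le(\ln N)^{3/4}/\sqrt N$, and*

(b) *at least $(f(bk)-3\delta)N$ neurons satisfy $|R_k(i)|\le1-\delta$.*

*Proof.* The map $G\mapsto R_k$ is odd and $\sigma e^{bk}$-Lipschitz. Thus $m(R_k)$ has mean zero and Lipschitz constant $O(N^{-1/2})$. For a fixed $k$, its magnitude exceeds half the bound in (a) with probability $o(1/N)$.

Gaussian isoperimetry, applied to a single coordinate, gives

$$\Pr(|R_k(i)|\le1-2\delta)\ge\Pr(\sigma e^{bk}|g|\le1-2\delta)\ge f(bk)-2\delta.$$

The last step uses the concavity of $t\mapsto\Pr(|g|\le t)$.

Let $\chi(x)$ equal one for $|x|\le1-2\delta$, vanish for $|x|\ge1-\delta$, and be linear in between. The average of the numbers $\chi(R_k(i))$ has mean at least $f(bk)-2\delta$ and Lipschitz constant $O(N^{-1/2})$. It is therefore at least $f(bk)-5\delta/2$, except with probability $2e^{-cN}$.

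If $n\le N$, take a union bound over $k$. Otherwise take it over the multiples of $\lceil n/N\rceil$. Since $\|R_{k+1}-R_k\|\le b$, each remaining $R_k$ is within $2T/N$ of the preceding tested state, and the bounds extend to it. Q.E.D.

Let $X^s$ denote the trajectory of (1) started at $S(\sigma(G+s\mathbf 1))$. Only shifts with $|s|\le a+2N^{-1/4}$ will be considered.

**LEMMA 3.** *Suppose that $G$ satisfies the conclusions of Lemma 2, that $k\le n$, and that $X^s_0,\dots,X^s_{k-1}$ lie in the band. Put $k'=\max(0,k-\tau)$. Then all but $o(N)$ of the neurons with $|R_{k'}(i)|\le1-\delta$ are unsaturated in each of $X^s_{k'},\dots,X^s_k$. The same holds with $R$ in place of $X^s$.*

*Proof.* Put $\Delta_j=X^s_j-R_j$. For real $y,y'$,

$$(S(y)-S(y'))^2\le(S(y)-S(y'))(y-y').$$

For $j<k'$, it follows that

$$\|\Delta_{j+1}\|^2\le\langle\Delta_{j+1},(I+B)\Delta_j\rangle+\ell\,m(X^s_j)\,m(\Delta_{j+1}).$$

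Here $\ell|m(X^s_j)|\le4b$ and $|m(\Delta_{j+1})|\le5/r$. Consequently,

$$\|\Delta_{j+1}\|^2\le(1+b)^2\|\Delta_j\|^2+40b/r,$$

and so $\|\Delta_{k'}\|^2\le e^{2T}(\sigma^2s^2+40T/r)=o(1)$.

A step taken from the band has norm at most $5b$. The vector of total distances traveled by the neurons between times $k'$ and $k$ therefore has norm at most $5b\tau=o(1)$. By Chebyshev's inequality, all but $o(N)$ neurons have $|\Delta_{k'}(i)|<\delta/2$ and travel less than $\delta/2$. This proves the claim for $X^s$. For $R$, only the bound on the distances is needed. Q.E.D.

**LEMMA 4.** *Suppose that $G$ satisfies the conclusions of Lemma 2 and that $N$ is large.*

(a) *If $a>0$, then $X^a$ leaves the band by time $n$, and its overlap is positive when it first does so.*

(b) *If $X^s$ and $X^{s'}$ both lie in the band at times $0,\dots,n$, then $\sigma|s-s'|\le a_*^{1+\varepsilon/2}$.*

*Proof.* The two parts are treated together.

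* In (a), put $X=X^a$, $X'=R$, $v_0=\sigma a$, and $\mu_k=m(X_k)$.
* In (b), assume $s>s'$, and put $X=X^s$, $X'=X^{s'}$, $v_0=\sigma(s-s')$, and $\mu_k=m(X_k)-m(X'_k)$.

In both cases let $\Delta_k=X_k-X'_k$, $v_{k+1}=\ell\mu_k$, and $W_k=v_0+\dots+v_k$. By Lemma 2(a), $\mu_k=m(\Delta_k)+o(v_0)$.

As in Golden's Lemma 2, clipping can be expressed through multipliers in $[0,1]$. There are diagonal matrices $D_j$ with such entries for which

$$\Delta_0=v_0D_0\mathbf 1,\qquad \Delta_j=D_j\big((I+B)\Delta_{j-1}+v_j\mathbf 1\big).$$

The $i$th entry of $D_j$ is one if neuron $i$ is unsaturated in both $X_j$ and $X'_j$. Solving the recursion gives

$$m(\Delta_k)=\sum_{j=0}^kK(k,j)v_j,\qquad K(k,j)=\langle\mathbf 1,D_k(I+B)D_{k-1}\cdots(I+B)D_j\mathbf 1\rangle.$$

Deleting the factors $I+B$ changes $K(k,j)$ by at most $(1+b)^{k-j}-1$. Hence, for $k\le n$,

$$K(k,j)\ge\langle\mathbf 1,D_k\cdots D_j\mathbf 1\rangle-e^Tb(k-j). \tag{8}$$

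The first term on the right is nonnegative. If both trajectories lie in the band before time $k$, Lemmas 2 and 3 also give

$$\langle\mathbf 1,D_k\cdots D_j\mathbf 1\rangle\ge f(bk)-4\delta\qquad(k'\le j\le k). \tag{9}$$

We now show by induction that, for every such $k$,

$$\mu_k\ge\big(f(bk)-6\delta\big)W_k\ge\delta W_k. \tag{10}$$

If (10) holds at all earlier times, then $v_0,\dots,v_k$ are positive and $W_{j+1}\ge(1+\ell\delta)W_j$ for $j<k$. Therefore

$$\sum_{j<k'}v_j\le\delta W_k,\qquad \sum_{j\le k}(k-j)v_j=\sum_{j<k}W_j\le\frac{W_k}{\ell\delta}.$$

Combining these bounds with (8) and (9) yields

$$m(\Delta_k)\ge\Big[(f(bk)-4\delta)(1-\delta)-\frac{e^T}{r\delta}\Big]W_k.$$

Since $r\to\infty$ and $v_0\le W_k$, this proves (10).

Suppose both trajectories stay in the band through time $n$. By (10), (6), and (7),

$$\ln\frac{W_n}{v_0}\ge\sum_{k<n}\big[\ln(1+\ell f(bk))-6\ell\delta\big]\ge r\Big[\Gamma(\ell)-\int_{T-1}^\infty f(t)\,dt-6\delta T\Big]\ge\Big(1+\frac\varepsilon2\Big)L.$$

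But $\delta W_n\le\mu_n\le8/r$, so $v_0\le a_*^{1+\varepsilon/2}$ for large $N$. This is (b). In (a) it contradicts $v_0=\sigma a_*$, so $X^a$ leaves the band. At the first exit, (10) gives $m(X_k)>0$. Q.E.D.

**BSB Eigenvalue Ratio Theorem.** *Fix $\varepsilon\in(0,1)$, and let the stimulus be given by (3), under the standing assumptions on $\sigma$, $\ell$, and $a$.*

(i) *Suppose $r\,\Gamma(\ell)\ge(1+\varepsilon)L$. For every symmetric $A$ with ratio $r$ over the single vertex $C$, with high probability the trajectory reaches a global energy minimum in finitely many iterations. It reaches $C$ if $a>0$, and one of $\pm C$ if $a=0$.*

(ii) *Suppose $r>1$ and $r\,\Gamma(\ell)\le(1-\varepsilon)L$. The positive definite matrix*

$$A=\lambda_{\max}\Big[\frac1rI+\Big(1-\frac1r\Big)\frac{CC^T}{N}\Big] \tag{11}$$

*has ratio $r$ over $C$. With high probability its trajectory stops at a corner $X$ with $|m(X)|\le a_*^{\varepsilon/2}$ and $E(X)=(1+o(1))E(C)/r$.*

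*Proof.* (i) Since a matrix has every smaller ratio, we may assume (6). For $a>0$, apply Lemmas 2, 4(a), and 1.

For $a=0$, write $G=G^\perp+\bar g\mathbf 1$. The mean $\bar g$ is independent of $G^\perp$ and has density at most $\sqrt N$. Fix $G^\perp$. Consider those $\bar g\in[-N^{-1/4},N^{-1/4}]$ for which Lemma 2 holds and the trajectory stays in the band through time $n$. By Lemma 4(b), they lie in an interval of length $N^{-1/2-\varepsilon/4}/\sigma$, which has probability $O(N^{-\varepsilon/4})$.

The restrictions on $\bar g$ and $G$ hold with high probability. Thus the trajectory leaves the band with high probability, and Lemma 1 applies.

(ii) Put $q=1+b$, $\xi=\sigma G$, $m_k=m(X_k)$, and $f_k=\Pr(|\xi(i)|<q^{-k})$. The iteration is

$$X_{k+1}=S\big(qX_k+(\ell-b)m_k\mathbf 1\big).$$

Define $U_0=\sigma a$ and $U_{k+1}=U_k+\ell|m_k|q^{-k-1}$. As long as the earlier overlaps satisfy $|m_j|\le1/r$, no saturated neuron is released, and induction gives

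$$S\big(q^k(\xi-U_k\mathbf 1)\big)\le X_k\le S\big(q^k(\xi+U_k\mathbf 1)\big). \tag{12}$$

The density of $\xi(i)$ is symmetric, unimodal, and bounded. Differentiating in $U$ shows that $\mathbb E\,S(q^k(\xi(i)+U))\le q^kf_kU$ for $U\ge0$. Also $q^kf_k\le c$. On the DKW event with $t=L/\sqrt N$, which has high probability, (12) therefore gives

$$|m_k|\le q^kf_kU_k+2t,\qquad U_{k+1}\le(1+\ell f_k)U_k+2\ell t\,q^{-k-1}.$$

It follows that $U_k\le(\sigma a+2rt)e^\Lambda$, where

$$\Lambda=\sum_{k\ge0}\ln(1+\ell f_k)\le\ln(1+\ell)+\frac{\ell\,\Gamma(\ell)}{\ln(1+b)}\le r\,\Gamma(\ell)+c.$$

Since $r=O(L)$ and $t\le La_*$, for large $N$ we obtain

$$|m_k|\le cL^2a_*^\varepsilon\le a_*^{\varepsilon/2}\le\frac1{2r}.$$

This closes the induction for all $k$.

It remains to show that every neuron saturates. Because $\ell|m_k|\le b/2$, a neuron with $|X_k(i)|>1/2$ moves outward, saturates, and remains saturated. Fix all coordinates of $\xi$ except the $i$th. At most one value of $\xi(i)$ can keep $|X_k(i)|\le1/2$ forever. Indeed, the iteration preserves coordinatewise order, so two such trajectories would separate in coordinate $i$ by a factor of at least $q$ at every step. The exceptional event thus has probability zero.

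Finally, a corner of overlap $m$ has energy $[1/r+(1-1/r)m^2]E(C)$, and here $rm^2\to0$. Q.E.D.

### Geometric Interpretation

The learned direction is amplified only through neurons that have not saturated. If these form a fraction $f$ of the system, one iteration multiplies a small overlap by about $1+\ell f$. The other eigenvalues drive neurons onto the walls of the hypercube and so reduce $f$. Lemma 2 says that no matrix of a given norm does this faster than uniform self-excitation. This is why (11) is the worst case, and why the total amplification available is about $e^{r\Gamma}$.

The same argument bounds the volume of the categories.

**COROLLARY.** *Suppose $\gamma\lambda_{\max}\le1/100$. If $A$ has ratio $r\ge0.55\ln N$ over $C$, the stimuli categorized as $\pm C$ fill a fraction $1-o(1)$ of the hypercube. If $1<r\le0.49\ln N$ and $A$ is given by (11), they fill a fraction $o(1)$.*

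*Proof.* For the second claim, repeat the proof of (ii) with $a=0$ and $\xi$ uniform on the hypercube. Now $f_k=q^{-k}$, so $\Lambda\le r+\ell$.

For the first claim, a uniform stimulus is $\varphi(G)$, where $\varphi=2\Phi-1$ acts on each coordinate and $\Phi$ is the normal distribution function. The function $\varphi$ is odd, increasing, and $\sigma$-Lipschitz with $\sigma=\sqrt{2/\pi}$. Use it in place of $S(\sigma\,\cdot)$ in the initial states. The proof of (i) is unchanged except for (9) with $j=0$.

With high probability, at least $0.68N$ neurons have $|G(i)|\le1$. For these neurons, $D_0$ has entries at least $0.6$, and $|R_0(i)|\le0.69<1-\delta$. Lemma 3 then gives $\langle\mathbf 1,D_k\cdots D_0\mathbf 1\rangle\ge1/3$ for $k\le\tau$. Replacing $v_0$ by $v_0/3$ and $K(k,0)$ by $3K(k,0)$ restores (9) and changes only constants.

For this $\sigma$, the alternating series for the error function gives

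$$\Gamma(0)\ge1-\frac\pi{36}+\frac{\pi^2}{800}-\frac{\pi^3}{18816}>0.92.$$

Also $\Gamma(\ell)\ge(1-\ell/2)\Gamma(0)$. Hence $0.55\,\Gamma(\ell)>0.503$, and (i) applies. Q.E.D.

The logarithmic threshold depends on the stimulus being analog. For a uniformly random vertex as stimulus, Lemma 1 gives success when $r/\sqrt N\to\infty$. If $r=o(\sqrt N)$, almost every vertex has $|m|\le1/r$ and is already an equilibrium of (11).

### Some Comments Regarding Several Learned Vertices

A trained network usually stores more than one vertex. The next two propositions show that the logarithmic guarantee does not extend to three. Both concern the stimulus (3), under the standing assumptions.

**PROPOSITION 1.** *Fix $p$, and suppose that $a>0$ and $ra\to\infty$. For every symmetric $A$ with ratio $r$ over $p$ orthogonal vertices, with high probability the trajectory reaches $C_1$.*

*Proof.* Take $C_1=\mathbf 1$. Every entry of a vector $H$ in the span of the learned vertices has magnitude at most $\sqrt p\,\|H\|$. For $t\ge0$, put

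$$\psi(t)=\mathbb E\,S(X_0(i)+t),\qquad \rho=\Pr(X_0(i)<1).$$

Then $\psi(0)$ is of exact order $a$, and $\rho\ge1/4$ for large $N$. Moreover, $0\le\psi'\le\rho$ and $\psi(t)\ge\psi(0)+\rho t-ct^2$.

Let $h_k=PX_k$ and $H_k=\ell\sum_{j<k}h_j$. Suppose that all earlier $h_j$ have nonnegative entries. Since $S$ is nonexpansive,

$$\|X_k-S(X_0+H_k)\|\le bk. \tag{13}$$

The vector $H_k$ is constant on each of the at most $2^p$ classes of neurons that share the values $C_1(i),\dots,C_p(i)$. Apply the DKW inequality to each class. With high probability, for all such $k$,

$$\|h_k-P\psi(H_k)\|\le e_k,\qquad e_k=c\sqrt{(\ln N)/N}+bk.$$

Put $q=1+\ell\rho$. Since $1/r=o(a)$, we have $\sum_k\ell e_kq^{-k}=o(a)$ and $e_k\le o(a)q^k$.

Write $H_k=\alpha_k\mathbf 1+J_k$, with $J_k$ orthogonal to $\mathbf 1$. The bound on $\psi'$ gives

$$\|h_k-m(X_k)\mathbf 1\|\le\rho\|J_k\|+e_k,\qquad \|J_{k+1}\|\le q\|J_k\|+\ell e_k.$$

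Thus both $\|J_k\|$ and $\|h_k-m(X_k)\mathbf 1\|$ are at most $o(a)q^k$.

Next put $\beta_k=\psi(0)+\rho\alpha_k$. Then

$$\beta_{k+1}=\beta_k+\ell\rho\,m(X_k),\qquad \beta_k-c\|H_k\|^2-e_k\le m(X_k)\le\beta_k+e_k.$$

The upper bound gives $\|H_k\|\le caq^k$. The lower bound then gives $\beta_kq^{-k}\ge\psi(0)-o(a)-ca^2q^k$. For a sufficiently small constant $\theta$, it follows that $\beta_k$ and $m(X_k)$ are at least $\psi(0)q^k/2$ whenever $aq^k\le\theta$. In particular $h_k$ is positive, so the induction continues.

At the last such time, $\alpha_k$ is bounded below by a positive constant. During the next $O(1/\ell)$ iterations, $aq^k$ is bounded, so every entry of $h_k$ equals $\psi(\alpha_k)+o(1)$. These entries remain bounded below by a positive constant. Within $O(1/\ell)$ iterations, therefore, all entries of $H_k$ exceed $2$.

By (13), $Z_k=\mathbf 1-X_k$ now has norm at most $bk=O(L/r)=o(1)$. While $\sqrt p\,\|Z_k\|\le1/2$, all entries of $PX_k$ are at least $1/2$, so (5) applies. The norm of $Z_k$ then decreases, and the trajectory reaches $\mathbf 1$ as in Lemma 1. Q.E.D.

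The final example is drawn to a mixture of the learned vertices. Such mixture states are known from Amit, Gutfreund, and Sompolinsky (1985). Here one of them, together with its negative, captures almost every stimulus.

**PROPOSITION 2.** *Suppose that $4$ divides $N$ and $ra_*\to0$. There is a positive semidefinite matrix with ratio $r$ over three orthogonal vertices for which, with high probability, the trajectory stops at a corner whose energy is $3/4$ of the global minimum. For pure noise this applies to every ratio $r=o(\sqrt N)$.*

*Proof.* Increasing $r$ if necessary, assume $r\ge a_*^{-3/4}$. Divide the neurons into four equal blocks, and use the block-constant vertices

$$C_1=(+,+,-,-),\qquad C_2=(+,-,+,-),\qquad C_3=(+,-,-,+).$$

Let $x_j$ be the mean of the state on block $j$. Define $(BX)(i)=0$ on block 1, and $(BX)(i)=b(X(i)-x_j)$ on blocks $j=2,3,4$. Then $\gamma A=\ell P+B$ is positive semidefinite and has ratio $r$.

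Put $y=(x_2+x_3+x_4)/3$ and $u=\tfrac34(x_1-y)$. The value of $PX$ is $u$ on block 1, and

$$h_j=-u/3+(x_j-y)$$

on block $j\ge2$.

For each two of the last three blocks, pair their neurons in order of initial value, and take the mean absolute difference between paired neurons. Let $d$ be the largest of these three means. Thus $|x_j-y|\le d$. If, in each pairing, all but a fraction $\kappa$ of the pairs have both members saturated with the same sign after step $k$, then

$$d_{k+1}\le(1+b+\ell\kappa)d_k. \tag{14}$$

Put $\omega=\ln(1/(ra_*))\to\infty$, $\zeta=a_*^{1/2}$, $f_0=f(0)$, and $f_+=(1+f_0)/2$. With high probability, the following hold.

* The initial empirical distribution function of each block is within $\omega a_*$ of that of $S(\sigma g)$, by the DKW inequality. Hence $d_0\le4\omega a_*$.
* We have $u_0\ge a_*/\omega$. If $a>0$, this holds because $u_0$ is of order $a$. If $a=0$, it follows from the central limit theorem, after reversing the sign of the stimulus if necessary.

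*Stage 1: $u<2/r$.* Put $f_1=(3f_++f_0)/4$, which exceeds $f_0$. We prove by induction that

$$u_{k+1}\ge\big(1+\ell(f_1-o(1))\big)u_k,\qquad d_{k+1}\le\big(1+\ell(f_0+o(1))\big)d_k. \tag{15}$$

If these hold at earlier times, then for a constant $c_1\in(0,1)$,

$$d_k\le d_0(u_k/u_0)^{1-c_1}\le4\omega^2a_*^{c_1}u_k^{1-c_1}. \tag{16}$$

Thus $d_k=o(1/r)$, and $\ell|h_j|\le(2/3+o(1))b$ for $j\ge2$. Each neuron moves at most $3b$ per step. Also $k=O(L/\ell)$, so no neuron has moved more than $O(L/r)<\zeta$. In particular $x_j=O(\zeta)$.

On the last three blocks, the outward push $b(1-O(\zeta))$ on a saturated neuron exceeds $\ell|h_j|$. Initially saturated neurons therefore stay saturated, and (14) gives the second part of (15).

Neurons that started in $(-1+\zeta,1-\zeta)$ are not clipped. They form a fraction $f_0+O(\zeta)$ of each block, and their values sum to $O(\zeta N)$. The other initially unsaturated neurons form a fraction $O(\zeta)$. Hence, for $j\ge2$, the increment of $x_j$ is

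$$f_0\ell h_j+O(b\zeta),\qquad\text{where}\quad b\zeta\le\ell a_*^{5/4}=o(\ell u_k).$$

On block 1, no neuron moves down, and every neuron that started below $1-\zeta$ moves up by $\ell u_k$. The increment of $x_1$ is thus at least $(f_+-O(\zeta))\ell u_k$. Since $h_2+h_3+h_4=-u$, the first part of (15) follows.

At the end of this stage, (16) gives $d/u\le4\omega^2e^{-c_1\omega}=o(1)$.

*Stage 2: $2/r\le u<\theta$, for a small constant $\theta$.* Assume inductively that $d\le u/4$ and that $u$ has grown by a factor of at least $1+\ell/10$ at each step of this stage. Then $-u\le h_j<0$ for $j\ge2$. Through the next step, no neuron is farther than $\zeta+cu_k$ from its initial value.

On the last three blocks, neurons that started at $-1$ remain there. So (14) applies with $\kappa=f_++O(\zeta)$.

Ignoring $B$, a fraction at least $f_+-c(\zeta+u_k)$ of each block takes its full step, and no neuron moves in the opposite direction. Restoring $B$ changes each of $x_2,x_3,x_4$ by at most $b$. Therefore

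$$u_{k+1}-u_k\ge\ell u_k\Big[f_+-c(\zeta+u_k)-\frac3{4ru_k}\Big].$$

Because $f_+>1/2$ and $ru_k\ge2$, the bracket is at least $1/10$ when $\theta$ is small.

Comparison with (14) shows that $\ln(d/u)$ increases in one step by at most $c\ell[\zeta+u_k+1/(ru_k)]$. These increments have a bounded sum, since $u_k$ grows geometrically and the stage lasts $O(L/\ell)$ steps. Thus $d/u=o(1)$ throughout, which closes the induction.

*Stage 3: $u\ge\theta$.* For the next $\lceil8/(\ell\theta)\rceil$ iterations, (14) with $\kappa=1$ keeps $d=o(1)$. Each neuron therefore moves toward its value in

$$M=(+,-,-,-)$$

by at least $\ell\theta/4$ per step, until it arrives. In particular, $u$ cannot decrease. The trajectory reaches $M$ within these iterations.

We have $BM=0$ and $PM=(\tfrac32,-\tfrac12,-\tfrac12,-\tfrac12)$. Hence $M$ is an equilibrium, and $E(M)=\|PM\|^2E(C_1)=\tfrac34E(C_1)$. Q.E.D.

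Proposition 2 uses the fact that a positive fraction of the neurons in (3) are initially saturated, and it is not claimed for uniform stimuli. The thresholds for two learned vertices and for unbounded $\gamma\lambda_{\max}$ remain open, as does the exact constant in the Corollary.
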